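\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathptmx}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{float}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The efficiency loss of the probabilistic rank rule\\ and the cost of its two axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probabilistic rank rule (PR rule) is characterized by sd-rank-fairness and equal-rank envy-freeness. This paper determines how much efficiency each axiom costs. We consider ordinal rules for $n$ agents and $n$ objects in unit supply, with truthful reports and positive cardinal utilities. The \emph{loss} of a rule is the largest factor by which the expected utilities of all agents can be raised at once. The loss of the probabilistic serial rule is known to be at most $\ln n+1$. We show that the loss of the PR rule is between $n/2-2$ and $n/2$. The smallest loss compatible with sd-rank-fairness and equal treatment of equals is $(1+o(1))\sqrt n$. The smallest loss compatible with equal-rank envy-freeness is $\Theta(\sqrt{n/\log n})$, and it rises to $\Theta(n)$ if ex post efficiency is also required.
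\newline\newline
\textbf{\emph{Keywords}}: Random assignment; Probabilistic rank rule; Sd-rank-fairness; Equal-rank envy-freeness; Approximate Pareto efficiency
\newline\newline
\textbf{\emph{JEL classification}}: C78; D47; D61; D63
\end{abstract}

\section{Introduction}

In the random assignment setting, \cite{CHJ} study a fractional version of the immediate acceptance (Boston) algorithm. Objects are treated as divisible, and an agent is \emph{satiated} once she holds one unit in total. Their \textbf{probabilistic rank rule (PR rule)} is computed as follows.

\emph{Step $1$}, every object is divided equally among the agents who rank it first.

\emph{Step $k(\geq 2)$}, what remains of every object is eaten at a common speed by the unsatiated agents who rank it $k^{th}$, until it runs out or all of them are satiated.

They motivate the rule by the inefficiency of running immediate acceptance with a uniformly random priority order (the RIA rule). They then characterize it by two axioms. Sd-rank-fairness strengthens sd-efficiency, and equal-rank envy-freeness strengthens equal treatment of equals.

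This paper asks how far the efficiency of such rules can be improved. We use the measure of \cite{ILWM}. The \textbf{loss} of a rule is the worst-case factor by which another random assignment multiplies the expected utility of \emph{every} agent, for cardinal utilities consistent with the reported rankings. It involves no comparison of utilities across agents. We work with $n$ agents and $n$ objects in unit supply. The benchmark is the probabilistic serial rule (PS rule), which is sd-efficient, treats equals equally, and has loss at most $\ln n+1$ \citep{GTV}.

First, we show that the loss of the PR rule is between $n/2-2$ and $n/2$ (Theorem 1). No ex post efficient rule has loss above $n$, because some agent receives her first choice with probability at least $1/n$. So the PR rule is within a factor of about two of the worst ex post efficient rule.

Next, we ask whether the loss can be avoided by weakening one of the axioms. If equal-rank envy-freeness is weakened to equal treatment of equals, the best possible loss is $(1+o(1))\sqrt n$ (Theorem 2). The lower bound also covers every lottery over immediate acceptance outcomes that treats equals equally. There are even profiles at which all agents prefer a uniformly random object to the outcome of any such rule, by a factor of order $\sqrt n$ (Example 1). If instead sd-rank-fairness is weakened to ex post efficiency, the loss remains linear in $n$ (Theorem 3).

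Finally, we drop the efficiency requirement altogether. The best loss under equal-rank envy-freeness then falls to $\Theta(\sqrt{n/\log n})$ (Theorem 4). Thus, among equal-rank envy-free rules, insisting on ex post efficiency makes the best ex ante guarantee worse by a factor of order $\sqrt{n\log n}$.

\subsection{Literature review}

The PR rule also appears in a remark of \cite{B15}. On deterministic assignments, sd-rank-fairness is the axiom of favoring higher ranks of \cite{KU}. \cite{RF} and \cite{GSXCW} show that lotteries over such assignments conflict with several notions of envy-freeness and strategy-proofness. Their results are qualitative and concern fairness and incentives, whereas ours quantify a conflict with efficiency.

The closest work is on approximate Pareto efficiency. \cite{ILWM} introduce the measure, use it to compare equilibrium outcomes of the Boston mechanism with random serial dictatorship (RSD), and give an $\Omega(\log n)$ lower bound for the PS rule of \cite{BM}. \cite{GTV} prove the matching upper bound. The proof of Theorem 4(ii) starts from their method of charging the gains of an improving assignment to objects. To our knowledge, no lower bound beyond the logarithmic one was known for the PR rule or for either of its axioms.

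Polynomial lower bounds are known for more demanding benchmarks, such as normalized utilitarian welfare \citep{FFZ} and each agent's utility in the Nash bargaining solution \citep{ACGH}. Those bounds apply to all ordinal rules, so they do not separate the PR rule from the PS rule. \cite{ACR} exhibit a domino effect in the Boston mechanism under metric costs. Our constructions also use cascades, but they must make every agent lose.

\section{The model}

Let $N$ be a set of $n$ \textbf{agents} and $A$ a set of $n$ \textbf{objects}, each in unit supply. Agent $i$ has a strict preference $P_i$ over $A$, and $P_i(a)$ is the \textbf{rank} of $a$, with rank $1$ the best. A \textbf{random assignment} is a doubly stochastic matrix $\pi=(\pi_{ia})$. It is \textbf{deterministic} if its entries are $0$ or $1$. A \textbf{rule} $\varphi$ selects a random assignment for each profile $P$. For any matrix $\pi$, write
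\[
\pi_i[k]=\sum_{a:\,P_i(a)\leq k}\pi_{ia},\qquad \pi_i[0]=0.
\]

An assignment $\pi$ satisfies \textbf{equal treatment of equals} if $P_i=P_j$ implies $\pi_i=\pi_j$. It is \textbf{ex post efficient} if it is a lottery over Pareto efficient deterministic assignments. It is \textbf{sd-efficient} if no other random assignment $\rho$ has $\rho_i[k]\geq\pi_i[k]$ for all $i$ and $k$. Sd-efficiency implies ex post efficiency \citep{BM}.

Since all objects are fully assigned, the two axioms take the following form. An assignment $\pi$ is \textbf{sd-rank-fair} if
\[
\pi_{ia}>0 \text{ and } P_j(a)<P_i(a)\quad\Longrightarrow\quad \pi_j[P_j(a)]=1.
\]
It is \textbf{equal-rank envy-free} if
\begin{equation}\label{eq:eref}
P_i(a)=P_j(a)=k\quad\Longrightarrow\quad \pi_{ia}\geq\min\{\pi_{ja},\,1-\pi_i[k-1]\}.
\end{equation}
A rule has a property if all its assignments do. \cite{CHJ} show that the first axiom implies sd-efficiency, that the second implies equal treatment of equals, and that the PR rule $\varphi^{pr}$ is the only rule satisfying both.

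A deterministic assignment \textbf{favors higher ranks} if it is sd-rank-fair. A random assignment \textbf{favors higher ranks ex post} if it is a lottery over such assignments. Immediate acceptance with any random priorities has this property \citep{KU}. So does every sd-rank-fair assignment, since the axiom passes to each term of any Birkhoff--von Neumann decomposition.

A utility profile $u$ is \textbf{consistent} with $P$ if each $u_i:A\to(0,\infty)$ is strictly decreasing in the rank $P_i(\cdot)$.

\begin{Definition}
The \textbf{loss} of $\pi$ at $P$ is
\[
L(\pi,P)=\sup_{u,\rho}\ \min_{i\in N}\ \frac{\sum_a u_i(a)\rho_{ia}}{\sum_a u_i(a)\pi_{ia}},
\]
where $u$ ranges over consistent utility profiles and $\rho$ over random assignments. The loss of a rule is $L_n(\varphi)=\max_P L(\varphi(P),P)$.
\end{Definition}

It suffices to consider utilities described by a \textbf{cutoff} $k_i\in\{1,\dots,n\}$ for each agent. Given cutoffs, we call $a$ \textbf{acceptable} to $i$ if $P_i(a)\leq k_i$. Rules do not observe cutoffs.

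\begin{Lemma}\label{lem:cut}
Let $\gamma\geq0$.

(i) Suppose that there are cutoffs and a nonnegative matrix $\rho$, with row and column sums at most $1$, such that $\rho_i[k_i]>0$ and $\rho_i[k_i]\geq\gamma\pi_i[k_i]$ for all $i$. Then $L(\pi,P)\geq\gamma$.

(ii) If $L(\pi,P)>\gamma$, there are cutoffs and a random assignment $\rho$ such that $\rho_i[k_i]>\gamma\pi_i[k_i]$ for all $i$.
\end{Lemma}

\begin{proof}
Part (i): Increase entries of $\rho$ until it is doubly stochastic. Take $u_i(a)=\mathbf 1\{P_i(a)\leq k_i\}+\varepsilon(n+1-P_i(a))$ and let $\varepsilon\to0$.

Part (ii): Choose $u$ and $\rho$ for which every ratio exceeds $\gamma$. Each $u_i$ is a positive combination of the indicators of $i$'s top $k$ objects, $k=1,\dots,n$. So the strict inequality holds for at least one of these indicators.
\end{proof}

\textbf{Remark:} Theorem 1.1 of \cite{GTV} states that the PS rule is $(\ln n+1)$-approximately Pareto efficient, so its loss is at most $\ln n+1$. No rule that treats equals equally is asymptotically better. If all preferences coincide, then $\pi_i[k]=k/n$. Fix $\delta\in(0,1)$, and put $\gamma=(1-\delta)\ln n$ and $x=n/\gamma$. Dividing the $k^{th}$ object among at most $\lfloor x/k\rfloor$ agents with cutoff $k$ gives each of them a ratio of at least $\gamma$. For large $n$ all agents can be served in this way, because $\sum_{k\leq x}\lfloor x/k\rfloor\geq x(\ln x-1)\geq n$.

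We record one consequence of each axiom.

\begin{Lemma}\label{lem:fhr}
Suppose that a deterministic assignment favors higher ranks, that $P_j(a)=k$, and that $j$ receives none of her top $k-1$ objects. Then $a$ goes to an agent who ranks it $k^{th}$ or better.
\end{Lemma}

\begin{proof}
Otherwise the axiom requires $j$ to receive one of her top $k$ objects, which can only be $a$. But $a$ goes to someone else.
\end{proof}

\begin{Lemma}\label{lem:eref}
Let $\pi$ be equal-rank envy-free. Suppose that $s\geq3$ agents $i$ satisfy $P_i(a)=k$ and $\pi_i[k-1]\leq1/2$. Then $\pi_{ja}\leq1/s$ for every agent $j$ with $P_j(a)=k$.
\end{Lemma}

\begin{proof}
If $\pi_{ja}>1/s$, then by \eqref{eq:eref} each of the $s$ agents receives at least $\min\{\pi_{ja},1/2\}>1/s$ of $a$. This exceeds the supply.
\end{proof}

When we specify only the top of a preference, the rest is arbitrary unless stated otherwise. Agents described as a group with a common list are given identical preferences.

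\section{Inefficiency of favoring higher ranks}

An agent who is past her cutoff can still take objects that are acceptable to others. The following example shows that two groups can do this to each other.

\begin{example}\label{ex:uniform}
\textbf{Everyone prefers a uniformly random object.} Let $n=2t^2$ with $t\geq2$. There are two groups of $t^2$ agents:
\begin{center}
\begin{tabular}{cll}
Group & Preference & Cutoff\\ \hline
$X$ & $a,\ b_1,\dots,b_{t-1},\ c_1,\dots,c_{t^2-1}$ & $t$\\
$Y$ & $b_1,\dots,b_{t-1},\ a,\ e,\ c_1,\dots,c_{t^2-1}$ & $t^2+t$
\end{tabular}
\end{center}
Consider a deterministic assignment that favors higher ranks. By Lemma \ref{lem:fhr}, $a$ goes to $X$. Each $b_l$ goes to $Y$, because $Y$ ranks it higher than $X$ does and has at least $l$ members. Among the objects that $X$ ranks above $c_h$, its members can therefore receive only $a,c_1,\dots,c_{h-1}$. These are fewer than $t^2$ objects, and $X$ ranks $c_h$ higher than $Y$ does. So $c_h$ goes to $X$.

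Hence $X$ receives one acceptable object and $Y$ at most $t$. Under any rule that favors higher ranks ex post and treats equals equally, the probability of an acceptable object is $1/t^2$ in $X$ and at most $1/t$ in $Y$. Under the uniform assignment, it is $1/(2t)$ in $X$ and more than $1/2$ in $Y$.

So for every $\gamma<t/2=\sqrt{n/8}$, there are consistent utilities under which every agent's expected utility from the uniform assignment is more than $\gamma$ times her expected utility from the rule. This applies to both the PR rule and the RIA rule. The uniform assignment may be replaced by the PS or RSD assignment, since both give each agent one of her top $k$ objects with probability at least $k/n$.
\end{example}

\section{The loss of the PR rule}

Under the PR rule a longer cascade is possible. Agents who are past their cutoffs move one step ahead of the others, and take each object just before the others reach it.

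\begin{Theorem}
For $n\geq4$, we have $n/2-2\leq L_n(\varphi^{pr})\leq n/2$.
\end{Theorem}

\begin{proof}
\emph{\textbf{Lower bound}}: Let $h=\lceil n/2\rceil$, so that $2\leq h\leq n-2$. Give each of the cutoffs $1,\dots,n-2$ to one agent, and give the cutoffs $1$ and $h$ to the two remaining agents. An agent with cutoff $k$ has the preference
\begin{equation}\label{eq:skip}
o_1,\dots,o_k,\ o_{k+2},\dots,o_n,\ o_{k+1}.
\end{equation}
At Step $r$, where $2\leq r\leq n-1$, agents with cutoff at least $r$ turn to $o_r$ and all others turn to $o_{r+1}$. Every agent receives $1/n$ of $o_1$. Every agent with cutoff at least $2$ receives $1/(n-2)$ of $o_2$.

Fix $r$ with $2\leq r\leq n-3$. The object $o_{r+1}$ is untouched before Step $r$. We claim that the agents with cutoff below $r$ exhaust it at Step $r$. Before that step, they hold their shares of $o_1$ and $o_2$, and at most $r-2$ units of $o_3,\dots,o_r$.

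\textbf{Case} (i): $r\leq h$. There are $r$ such agents. Their shares of $o_1$ and $o_2$ total $r/n+(r-2)/(n-2)$, which is at most $1$ because $r\leq(n+1)/2$.

\textbf{Case} (ii): $r>h$. There are $r+1$ such agents, and their shares of $o_1$ and $o_2$ total at most $2$.

In both cases their unmet demand is at least $1$, which proves the claim. Thus $o_3,\dots,o_{n-2}$ go entirely to agents who find them unacceptable. Writing $\pi=\varphi^{pr}(P)$, we have $\pi_i[k_i]=1/n$ if $k_i=1$, and $\pi_i[k_i]\leq2/(n-2)$ otherwise.

Put $\alpha=n/(n+2)$ and define $\rho$ as follows. Each agent with cutoff $1$ receives $\alpha/2$ of $o_1$. For each $k\geq2$, one agent with cutoff $k$ receives $\alpha$ of $o_k$. The second agent with cutoff $h$ receives $1-\alpha$ of each of $o_1,\dots,o_h$, a total of $2h/(n+2)\in[\alpha,1]$. Every ratio $\rho_i[k_i]/\pi_i[k_i]$ is at least $\alpha(n-2)/2\geq(n-4)/2$, and Lemma \ref{lem:cut}(i) applies.

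\emph{\textbf{Upper bound}}: Suppose that $\pi=\varphi^{pr}(P)$ has loss above $n/2$, and take cutoffs and $\rho$ from Lemma \ref{lem:cut}(ii). Then $\pi_i[k_i]<2/n$ for all $i$. The sum $\sum_i\pi_i[1]$ equals the number of distinct first choices, so all agents have the same first choice. Each agent then receives $1/n$ of it and at least $1/n$ of her second choice. Therefore all cutoffs equal $1$, and $\rho$ gives every agent more than half of the same object. This is impossible.
\end{proof}

\textbf{Remark:} The RIA rule has loss at least $n/3$ for $n\geq6$. Use the preferences \eqref{eq:skip} with cutoffs $1,1,1,2,3,\dots,n-2$. For $2\leq r\leq n-3$, there are $r+1$ agents with cutoff below $r$, and at most $r$ objects are assigned before Step $r$. So one of these agents takes $o_{r+1}$. By symmetry in the first two steps, $\pi_i[k_i]=1/n$ if $k_i=1$, and $\pi_i[k_i]=1/n+1/(n-3)\leq3/n$ otherwise. Now divide $o_1$ among the first three agents and give $o_{k_i}$ to each other agent $i$.

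\section{The cost of sd-rank-fairness}

We now keep sd-rank-fairness and require only equal treatment of equals. Some fairness requirement is needed for a lower bound: immediate acceptance with a fixed priority order gives one agent her first choice for sure, and so has loss $1$.

\begin{Theorem}
(i) For $n\geq16$, every rule that favors higher ranks ex post and satisfies equal treatment of equals has loss at least $\sqrt n-4n^{1/4}$. In particular, this holds for every sd-rank-fair rule satisfying equal treatment of equals.

(ii) Some sd-rank-fair rule satisfying equal treatment of equals has loss at most $\lceil\sqrt n\,\rceil$.
\end{Theorem}

\begin{proof}
Part (i): We lengthen Example \ref{ex:uniform} into a chain of groups. Let
\[
t=\lfloor n^{1/4}\rfloor,\qquad s=\lfloor n/(t+1)\rfloor,\qquad H=t^2+1,\qquad d=s-t-1.
\]
Since $n\geq t^4$ and $t\geq2$, we have $s\geq(t-1)(t^2+1)\geq H$ and $d\geq t^3-t^2-2\geq2$. Partition the agents into groups $T_0,\dots,T_t$, each with at least $s$ members. We use objects $a$, $e$, $b_{jl}$ for $1\leq j,l\leq t$, and $c_1,\dots,c_{td}$. Their number is $ts-t+2\leq n$.

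\begin{itemize}
\item Group $T_0$ lists $a$, then all the $b_{jl}$ in nondecreasing order of $l$, then $c_1,\dots,c_d$. Its cutoff is $H$.
\item For $j\geq1$, group $T_j$ lists $b_{j1},\dots,b_{jt}$, then the other $b$'s and $a$, then $e$, then $c_1,\dots,c_{jd-1}$. Its cutoff is $H+jd$, the rank of $c_{jd-1}$. If $j<t$, its list continues with $c_{jd+1},\dots,c_{(j+1)d}$.
\end{itemize}
Every agent who finds $c_h$ acceptable gives it rank $H+h+1$. If $jd<h\leq(j+1)d$, then $T_j$ gives it rank $H+h$.

Fix a deterministic assignment that favors higher ranks. By Lemma \ref{lem:fhr}, $a$ goes to $T_0$. Group $T_j$ gives $b_{jl}$ rank $l$, every other group ranks it lower, and $|T_j|\geq l$. So $b_{jl}$ goes to $T_j$.

We show by induction on $h$ that $c_h$ goes to an agent who finds it unacceptable. Let $jd<h\leq(j+1)d$. The objects that $T_j$ ranks above $c_h$ are its acceptable objects and $c_{jd+1},\dots,c_{h-1}$. By the induction hypothesis, the only acceptable objects it can receive are $a$ if $j=0$, and $b_{j1},\dots,b_{jt},e$ if $j\geq1$. So at most $(t+1)+(d-1)=s-1$ members of $T_j$ receive an object above $c_h$. By Lemma \ref{lem:fhr}, $c_h$ goes to an agent who gives it rank at most $H+h$, and that agent finds it unacceptable.

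Let $\pi$ be the assignment of the rule. Averaging over its decomposition and using equal treatment of equals, we obtain $\pi_i[k_i]=1/|T_0|$ on $T_0$, and $\pi_i[k_i]\leq(t+1)/|T_j|$ on $T_j$ for $j\geq1$.

Let $\rho$ divide $a$ and all the $b$'s equally among $T_0$, and divide $c_{(j-1)d+1},\dots,c_{jd-1}$ equally among $T_j$ for $j\geq1$. Row sums are at most $1$ because $H\leq s$ and $d-1\leq s$. By Lemma \ref{lem:cut}(i), the loss is at least
\[
\min\Big\{H,\frac{d-1}{t+1}\Big\}\ \geq\ t(t-2)\ \geq\ (n^{1/4}-1)(n^{1/4}-3)\ \geq\ \sqrt n-4n^{1/4}.
\]

Part (ii): Call a maximal set of agents with identical preferences a \emph{type}. We run the PR algorithm with one change: certain objects are given entirely to a designated type, in equal shares, at the first step at which anyone ranks them. Provided that the type has enough unmet demand, the outcome is a random assignment that treats equals equally. It is also sd-rank-fair, because an object survives a step only if all agents who turn to it at that step are satiated.

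Put $M=\lceil\sqrt n\,\rceil$. All choices below are made by a fixed tie-breaking convention.

\textbf{Case} (i): some type has at most $M$ members. Give this type its first choice. Each member receives at least $1/M$ of it, so the loss is at most $M$ by Lemma \ref{lem:cut}(ii).

\textbf{Case} (ii): every type has more than $M$ members. Let $r(a)=\min_iP_i(a)$, and let $S$ consist of $M$ objects with the smallest values of $r$. Then $r(a)\leq M$ for $a\in S$. For each $a\in S$, designate a type that gives it rank $r(a)$. By averaging, some type $T$ is designated for at least $M|T|/n$ objects of $S$. Designate $T$ also for its own first choice, replacing any previous designation of that object. These designations are feasible: a type consumes at most one unit per step, so its unmet demand exceeds $1$ at the start of each of the first $M$ steps.

Suppose that the resulting assignment $\pi$ has loss above $M$, and take cutoffs and $\rho$ from Lemma \ref{lem:cut}(ii). Assume first that some $i\in T$ has an acceptable object $b\notin S$. For every $a\in S$ designated for $T$, we have $P_i(a)=r(a)\leq r(b)\leq k_i$. Hence $\pi_i[k_i]\geq M/n\geq1/M$, which gives the contradiction $\rho_i[k_i]>1$. So all objects acceptable to members of $T$ lie in $S$. Since $T$ receives the whole of its first choice,
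\[
\sum_{i\in T}\rho_i[k_i]\ \leq\ M\ \leq\ M\sum_{i\in T}\pi_i[k_i],
\]
which is again a contradiction.
\end{proof}

\section{The cost of equal-rank envy-freeness}

We now keep equal-rank envy-freeness and weaken the other axiom. By \eqref{eq:eref}, if one unsatiated agent receives none of an object, then so does everyone who gives it the same rank. Ex post efficiency can force such an agent to exist.

\begin{Theorem}
For $n\geq15$, every ex post efficient and equal-rank envy-free rule has loss at least $(n-5)/9$.
\end{Theorem}

\begin{proof}
Let $R=3+\lfloor n/3\rfloor$. We use objects $o_1,\dots,o_R$ and $w_4,\dots,w_R$, whose number is $2R-3\leq n$. For each $r=4,\dots,R$ there are three agents:
\begin{center}
\begin{tabular}{cll}
Agent & Preference & Cutoff\\ \hline
$i_r$ & $o_1,\dots,o_{r-2},\ w_r,\ o_r$ & $r-2$\\
$j_r,\ j'_r$ & $o_1,\dots,o_{r-3},\ o_r,\ w_r$ & $r-3$
\end{tabular}
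\end{center}
The remaining agents, at most two, list $o_1,\dots,o_R$ and have cutoff $R$. Complete each list by placing the unlisted $o$'s above all other unlisted objects, in the same way for $j_r$ and $j'_r$. Then $i_r$ is the only agent who prefers $w_r$ to $o_r$. The acceptable objects of each agent $i$ are $o_1,\dots,o_{k_i}$, in this order.

Let $\pi$ be the assignment of the rule, and put $\varepsilon=3/(n-5)<1/3$. At least $n-5$ agents begin their lists with $o_1,o_2,o_3$. Applying Lemma \ref{lem:eref} for $k=1,2,3$ in turn, every agent who ranks $o_k$ $k^{th}$ receives at most $\varepsilon/3$ of it.

We show by induction on $r=4,\dots,R$ that every agent who ranks $o_r$ $r^{th}$ receives none of it. By the induction hypothesis, each of $i_r,j_r,j'_r$ receives at most $\varepsilon$ of her acceptable objects.

\emph{\textbf{Step 1}}: $\pi_{i_r}[r-1]<1$. Otherwise $i_r$ receives at least $1-\varepsilon$ of $w_r$. Agents $j_r$ and $j'_r$ are treated equally, so each receives at most $1/2$ of $o_r$. Each of them therefore holds at most $1/2+\varepsilon$ of the objects above $w_r$. All three agents give $w_r$ rank $r-1$. By \eqref{eq:eref}, $j_r$ and $j'_r$ each receive at least $1/2-\varepsilon$ of $w_r$. The total is at least $2-3\varepsilon>1$, a contradiction.

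\emph{\textbf{Step 2}}: $i_r$ receives none of $o_r$. If a deterministic assignment gives $o_r$ to $i_r$, then she and the holder of $w_r$ both gain by swapping. So no Pareto efficient assignment does this.

Agent $i_r$ ranks $o_r$ $r^{th}$, so the two steps and \eqref{eq:eref} complete the induction.

Consequently $\pi_i[k_i]\leq\varepsilon$ for all $i$. At most three agents have any given cutoff, so $\rho$ can give each agent $i$ one third of $o_{k_i}$. By Lemma \ref{lem:cut}(i), the loss is at least $1/(3\varepsilon)=(n-5)/9$.
\end{proof}

The PR rule shows that the order of this bound is correct. Without ex post efficiency, the order changes.

\begin{Theorem}
For all sufficiently large $n$,

(i) every equal-rank envy-free rule has loss at least $\frac1{80}\sqrt{n/\ln n}$;

(ii) some equal-rank envy-free rule has loss at most $15\sqrt{n/\ln n}$.
\end{Theorem}

\begin{proof}
Part (i): The agents form generations of doubling size. Once past its cutoff, each generation dilutes the shares of the next.

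\emph{\textbf{Step 1}}: the profile. Let $\ell=\lfloor\frac14\sqrt{n/\log_2n}\rfloor$ and $s=4\ell$. Define $J$ by $2^{J+1}s\leq n<2^{J+2}s$, and put $K=1+J\ell$. For large $n$ we have $\ell\geq8$ and $J\geq1$. Since $K\leq\ell\log_2n$, we also have $16K\ell\leq n$, that is, $4K/n\leq1/s$.

For $0\leq j<J$, generation $N_j$ consists of $2^j$ \emph{teams} of $s$ agents each. Generation $N_J$ consists of all other agents, so $n/2\leq|N_J|<2^{J+2}s$.

There are $K$ \emph{common} objects $o_1,\dots,o_K$, and $o_k$ is associated with rank $k$. For $1\leq j\leq J$, \emph{stage} $j$ consists of the $\ell$ ranks from $2+(j-1)\ell$ to $1+j\ell$. For each team of $N_{j-1}$ and each rank of stage $j$, create a \emph{special} object associated with that team and that rank. Stage $j$ has $2^{j-1}\ell$ special objects. In all we use at most $K+2^J\ell\leq n$ objects.

For $j\geq1$, attach each member of $N_j$ to a special object of stage $j$, with at most $32$ agents per object. This is possible because $|N_j|\leq2^{j+2}s=32\cdot2^{j-1}\ell$.

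An agent in $N_j$ has cutoff $1+j\ell$. At each rank $k$ up to her cutoff she lists $o_k$, except that her attached object, if any, replaces the common object at its associated rank. If $j<J$, she then lists her team's special objects at their ranks in stage $j+1$. We call these positions of her list \emph{prescribed}.

\emph{\textbf{Step 2}}: the shares. Let $\pi$ be equal-rank envy-free. We show by induction on $k$ that an agent whose $k^{th}$ position is prescribed receives at most $4/n$ of that object if it is common, and at most $1/s$ if it is special.

Her prescribed positions contain at most $K$ common objects and at most $\ell+1$ special objects. So the induction hypothesis gives
\[
\pi_i[k-1]\leq\frac{4K}{n}+\frac{\ell+1}{s}\leq\frac14+\frac2s\leq\frac12.
\]
For a special object, apply Lemma \ref{lem:eref} to its team. For $o_k$, note that at most $32\cdot2^{J-1}\leq2n/\ell\leq n/4$ members of $N_J$ replace it. Apply Lemma \ref{lem:eref} to the other members of $N_J$, of whom there are at least $n/4$. This completes the induction.

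\emph{\textbf{Step 3}}: the improvement. Outside $N_0$ we have $\pi_i[k_i]\leq4K/n+1/s\leq2/s$, and we let $\rho$ give each agent $1/32$ of her attached object. In $N_0$ we have $\pi_i[k_i]\leq4/n$, and we let $\rho$ give each agent $1/s$ of $o_1$. By Lemma \ref{lem:cut}(i), the loss is at least $\min\{s/64,\,n/(4s)\}=\ell/16$. This exceeds $\frac1{80}\sqrt{n/\ln n}$ for large $n$.

\medskip
Part (ii): Put $g=5\sqrt{n/\ln n}$, $h=\lceil n^{1/4}\rceil$, and $\theta=g/(g+4)$.

\emph{\textbf{Step 1}}: the rule. Consider three nonincreasing weights on ranks,
\[
\omega_1(k)=1,\qquad \omega_2(k)=\mathbf 1\{k\leq h\},\qquad \omega_3(k)=\theta^k.
\]
For $\nu=1,2,3$, let
\[
p_\nu(a)=\sum_j\omega_\nu(P_j(a)),\qquad z^\nu_{ia}=\frac{\omega_\nu(P_i(a))}{p_\nu(a)},
\]
with $0/0=0$. Let $z=(z^1+z^2+z^3)/3$. The columns of $z$ sum to at most $1$, and $z_{ia}$ depends on $i$ only through $P_i(a)$.

To turn $z$ into a random assignment, take $x\in[0,1]^A$ and go down each agent's list, setting
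\[
\pi^x_{ia}=\min\big\{z_{ia}+x_a,\ 1-\pi^x_i[P_i(a)-1]\big\}.
\]
This matrix satisfies \eqref{eq:eref}, and $\pi^x_i[k]\geq\min\{1,z_i[k]\}$. It is continuous in $x$, and raising $x_a$ does not raise any entry outside column $a$.

The set of $x$ for which all column sums are at most $1$ is compact and contains $0$. Choose $x$ in this set to maximize $\sum_ax_a$. If some row sum were below $1$, then some column $a$ would have sum below $1$, and we would have $x_a<1$. We could then raise $x_a$ slightly, contradicting maximality. So $\pi=\pi^x$ is an equal-rank envy-free random assignment. The rule selects it.

Suppose that $\pi$ has loss above $3g$. Take cutoffs and $\rho$ from Lemma \ref{lem:cut}(ii), and write $y_i=\rho_i[k_i]$. Since $\pi_i[k_i]<1$, we have $\pi_i[k_i]\geq z_i[k_i]$. Therefore
\begin{equation}\label{eq:y}
1\geq y_i>g\,z^\nu_i[k_i]\qquad(\nu=1,2,3).
\end{equation}
Let $\sigma_{ia}=\rho_{ia}/y_i$ if $a$ is acceptable to $i$, and $\sigma_{ia}=0$ otherwise. Then $\sum_a\sigma_{ia}=1$ and $\sum_i\sigma_{ia}y_i\leq1$. We derive incompatible bounds on $W=\sum_i\theta^{k_i}$.

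\emph{\textbf{Step 2}}: $W$ is large. For $\nu=1$, \eqref{eq:y} gives $1\geq y_i>gk_i/n$, so $k_i<n/g$. Since $\theta\geq e^{-4/g}$,
\begin{equation}\label{eq:W}
W\geq n\,e^{-4n/g^2}=n^{21/25}.
\end{equation}

\emph{\textbf{Step 3}}: few agents have small cutoffs. If $a$ is acceptable to $i$, then \eqref{eq:y} gives $\omega_\nu(k_i)\leq\omega_\nu(P_i(a))\leq y_i\,p_\nu(a)/g$. Multiplying by $\sigma_{ia}$ and summing over $i$,
\begin{equation}\label{eq:price}
\sum_i\sigma_{ia}\,\omega_\nu(k_i)\leq p_\nu(a)/g\qquad\text{for every }a.
\end{equation}
Take $\nu=2$ and sum over $a$. It follows that at most $nh/g$ agents have $k_i\leq h$.

\emph{\textbf{Step 4}}: a small set of objects carries half of $W$. Define
\[
f(a)=\sum_{j:\,P_j(a)>k_j}\theta^{P_j(a)},\qquad E=\{a: f(a)<p_3(a)/2\}.
\]
For $a\in E$, the matrix $z^3$ gives more than half of $a$ to agents who find it acceptable. By \eqref{eq:y}, $|E|/2\leq\sum_iz^3_i[k_i]\leq n/g$. Moreover,
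\[
\sum_af(a)\leq\sum_j\theta^{k_j}\frac{\theta}{1-\theta}=\frac{gW}{4}.
\]
For $a\notin E$ we have $p_3(a)\leq2f(a)$. So \eqref{eq:price} with $\nu=3$ yields $\sum_{a\notin E}\sum_i\sigma_{ia}\theta^{k_i}\leq W/2$. The same sum over all objects equals $W$, and hence
\[
W/2\leq\sum_{a\in E}\sum_i\sigma_{ia}.
\]

\emph{\textbf{Step 5}}: $W$ is small. By Step 3, agents with $k_i\leq h$ contribute at most $nh/g$ to the last sum. Every other agent has $y_i>gh/n$, so together these agents contribute at most $n/(gh)$ for each $a\in E$. Since $|E|\leq2n/g$,
\[
\frac W2\leq\frac{nh}{g}+\frac{2n^2}{g^2h}=O(n^{3/4}\ln n).
\]
For large $n$ this contradicts \eqref{eq:W}. So the loss is at most $3g=15\sqrt{n/\ln n}$.
\end{proof}

\section{Final remarks}

Our bounds concern the preferences that are reported, as do the two axioms. They do not describe strategic play, which is the subject of \cite{ILWM}. Indeed, consider a pure Nash equilibrium of the PR rule, for given positive utilities. Let $U_i$ be the expected utility of agent $i$, and let $n_a$ agents report $a$ first. Any agent can secure $1/(n_a+1)$ of $a$ by reporting it first, so $u_i(a)\leq(n_a+1)U_i$. For every random assignment $\rho$,
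\[
\sum_i\sum_a\frac{u_i(a)\rho_{ia}}{U_i}\leq\sum_a(n_a+1)=2n.
\]
Hence $\rho$ cannot more than double every agent's utility. The guarantee improves from about $n/2$ to $2$ only because agents may misreport.

Table 1 summarizes the smallest loss attainable under each combination of axioms. The two logarithmic entries follow from \cite{GTV} and the remark in Section 2. The other four entries are Theorems 1--4. The leading constants in the two $\Theta$ entries remain open.

\begin{table}[H]
\caption{Smallest loss of an ordinal rule with $n$ agents and $n$ objects}
\begin{center}
\begin{tabular}{lcc}
\hline
Efficiency axiom & Equal treatment of equals & Equal-rank envy-freeness\\
\hline
None & $(1+o(1))\ln n$ & $\Theta(\sqrt{n/\log n})$\\
Ex post or sd-efficiency & $(1+o(1))\ln n$ & $\Theta(n)$\\
Sd-rank-fairness & $(1+o(1))\sqrt n$ & $n/2+O(1)$\\
\hline
\end{tabular}
\end{center}
\end{table}

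\end{document}
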